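\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\bA}{\mathbf A}

\begin{document}

\begin{center}
{\large\bf On the limits of goodness-of-fit testing\\ for self-exciting point processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
We determine what a goodness-of-fit test can detect when a self-exciting point process with a large baseline intensity $a$ is observed on $[0,T]$. Two stationary Poisson cluster processes whose cumulants first differ at order $k$ can be told apart if and only if $T/a^{k-2}\to\infty$. At the critical scale we prove local asymptotic normality with an explicit information, and show that a polynomial of degree $k$ in the event counts gives an optimal test. For a parametric null hypothesis, one test attains the threshold against all alternatives at once. It follows that a Hawkes model can be tested consistently against all cluster alternatives exactly when $T$ grows faster than every power of $a$. On a fixed window, only a wrong mean function can be detected consistently. The main tool is a bound on the Fisher information which has the sharp constant and is uniform in the window.
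\end{quotation}

\section{Introduction}

A self-exciting point process explains clustered event times by a branching mechanism: events arrive from outside at a baseline rate, and every event may trigger further ones. Since \citet{H71} and \citet{O88}, such models have become standard for earthquakes, eruptions, spike trains and trades. A fitted model is usually read as a statement about the mechanism, so one wants a test which rejects it when the mechanism is wrong.

The customary check rescales time by the fitted compensator and compares the resulting gaps with the exponential law. \citet{KV24} calibrate this check by a parametric bootstrap. They use the infill regime of \citet{CH13}, in which the baseline is multiplied by a factor $a\to\infty$ while the triggering kernel stays fixed, and they prove that the level is asymptotically correct for inhomogeneous Poisson models. For integer $a$ this regime describes the pooled record of $a$ independent sources, and their application is to eruptions pooled over several sites. Distribution-free tests have since been constructed by \citet{CKL26} for large populations and by \citet{BCL25} for a fixed process observed over a long time. These results leave open which wrong models can be detected at all when the intensity is large, and how long one has to observe.

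We answer both questions for Poisson cluster processes with exponential moments of the cluster size and mild regularity. This class contains the linear Hawkes processes with bounded kernels, their time reversals, branching processes with other offspring laws and Neyman--Scott processes. Suppose that two stationary models first differ in their cumulant of order $k\ge3$. We show that the best power of a level $\alpha$ test based on the exact event times in $[0,T]$ is
\[
\Phi\Big(\sqrt{I_k\,T/a^{k-2}}-z_{1-\alpha}\Big)+o(1).
\]
Here $\Phi$ is the standard normal distribution function, $z_{1-\alpha}$ is its quantile, and $I_k$ is an explicit spectral integral. Each further order of the mechanism thus costs another factor $a$ in observation time. In particular, pooling more sources makes the problem harder, although it produces more events.

Call a test consistent against an alternative if its power tends to one. For a parametric null hypothesis we construct a single test which is consistent against every alternative against which some test is. For a Hawkes model, consistency against all cluster alternatives is possible if and only if $\log T/\log a\to\infty$. On the fixed window of \citet{KV24}, no test is consistent against an alternative with the right mean function. We also show that their test of the Poisson hypothesis has trivial power against stationary Hawkes processes as long as $T=o(a)$, whereas $T\to\infty$ suffices for a quadratic statistic.

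The closest earlier work concerns scalar observations. \citet{DH11} and \citet{D14} study the increments of a compound Poisson process over long steps, and the latter finds regimes in which the jump law can no longer be estimated. In a fixed dimension the exponent $k-2$ is the one suggested by Edgeworth expansions \citep{BCG13}, and a similar hierarchy of moments governs multi-reference alignment \citep{BNR20}. Our observation, however, is a configuration of about $aT$ dependent points. It is not close to a Gaussian object in total variation, and its likelihood is in general a sum over all partitions into clusters. Our result for a fixed window resembles the contiguity theorem of \citet{HN24} for permutation mixtures. For point processes of fixed intensity, \citet{D77} and \citet{DK06} obtain optimal tests against weak departures from the Poisson law. \citet{KTBW26} construct reversible cluster processes with a Hawkes spectrum and study the bispectrum as a means of separating them, and \citet{P26} determines when a Hawkes process is exactly a Cox process.

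Our proof avoids the likelihood. We apply the Fock space identity of \citet{LP11} to an arbitrary statistic twice, once for isolated points and once for whole clusters. The first application shows that the expected effect of adding a cluster is nearly a polynomial in its points. The second gives the sharp bound on the leading coefficient.

Section \ref{sec:set} describes the models and Section \ref{sec:res} states the results. Two examples are worked out in Section \ref{sec:ex}, and Section \ref{sec:pf} contains the proofs.

\section{Setting}\label{sec:set}

A cluster is a finite non-empty set $c\subset\R$, identified with its counting measure. We write $|c|$ for its size, $c(h)=\sum_{x\in c}h(x)$, and $c^{(j)}$ for the set of ordered $j$-tuples of distinct points of $c$. Given a measure $\nu$ on clusters and $a\ge1$, let $N$ be the sum of the clusters of a Poisson process with intensity $a\nu$. We observe $N$ on $W=[0,T]$, $T\ge1$, without cluster labels. The law of the observation is $P_\nu^{a,T}$. We write $P_\nu^n$ when $a=a_n\to\infty$ and $T=T_n\ge1$, and we often drop the index $n$.

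The main example is the \emph{branching model} $(\mu,p,q)$. Immigrants arrive on $\R$ at rate $\mu>0$. Each individual has a number of children with law $p$ and mean $m<1$, and these are displaced from their parent independently with density $q$. A cluster is the whole family of an immigrant. If $p$ is Poisson and $q$ lives on $(0,\infty)$, then by \citet{HO74} $N$ is the stationary Hawkes process with conditional intensity
\begin{equation}\label{hawkes}
\lambda(t)=a\mu+\int_{(-\infty,t)}g(t-s)\,dN(s),\qquad g=mq.
\end{equation}
If immigrants arrive only on $[0,1]$, at rate $\mu(t)$, and families are cut off at time one, we obtain the model of \citet{CH13} and \citet{KV24},
\begin{equation}\label{CH}
\lambda(t)=a\mu(t)+\int_{[0,t)}g(t-s)\,dN(s),\qquad t\in[0,1].
\end{equation}

The factorial cumulant densities $\kappa_j$ of $\nu$ are defined by
\[
\int\sum_{x\in c^{(j)}}u(x)\,\nu(dc)=\int_{\R^j} u(x)\kappa_j(x)\,dx .
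\]
They are linked to the cumulants of $N$ through
\begin{equation}\label{cum}
\cum\big(N(h_1),\dots,N(h_j)\big)=a\int c(h_1)\cdots c(h_j)\,\nu(dc).
\end{equation}
The last integral is $\langle h_1\otimes\dots\otimes h_j,\kappa_j\rangle$ plus terms which involve only $\kappa_1,\dots,\kappa_{j-1}$. We say that $\nu_0$ and $\nu_1$ \emph{agree below order $k$} if they share $\kappa_1,\dots,\kappa_{k-1}$, and we then put $\Delta=\kappa_k^{\nu_1}-\kappa_k^{\nu_0}$. The covariance operator $C$ on $L^2(W)$ is given by
\[
\langle h,Ch\rangle=\int c(h)^2\,\nu(dc)=\langle h^2,\kappa_1\rangle+\langle h\otimes h,\kappa_2\rangle .
\]

We call $\nu$ stationary if it is translation invariant. Then $\kappa_1$ is a constant $\rho$, and $\kappa_j(x)=\kappa_j^\circ(x_1-x_j,\dots,x_{j-1}-x_j)$ for a function $\kappa_j^\circ$ on $\R^{j-1}$. We define $\Delta^\circ$ in the same way. With $\widehat h(\omega)=\int e^{i\omega\cdot y}h(y)\,dy$, the spectral density is $f=\rho+\widehat{\kappa_2^\circ}$. For \eqref{hawkes} we have $\rho=\mu/(1-m)$ and $f=\rho/|1-\widehat g|^2$ \citep{H71}.

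\section{Results}\label{sec:res}

The first condition is imposed on every model, and the second on the null hypothesis.

\begin{condition}\label{c1}
There are $\gamma\in(0,1]$, $B\ge1$ and $\eps>0$ such that:
\begin{itemize}
\item[(a)] $\int e^{\gamma|c|}\sum_{x\in c^{(j)}}u(x)\,\nu(dc)\le j!\,B^j\int u(x)\,dx$ for all $j\ge1$ and all measurable $u\ge0$;
\item[(b)] $\nu(\{\{x\}:x\in A\})\ge\eps|A|$ for all Borel sets $A\subset W$.
\end{itemize}
\end{condition}

This gives $\eps\le C\le B/\gamma$. In the stationary case each $\kappa_j^\circ$ is bounded and integrable, and $f$ is even and continuous with $\eps\le f\le B/\gamma$. Counts in bounded sets have exponential moments, so the $\kappa_j$ determine the law of $N$.

\begin{condition}\label{c2}
$\Theta$ is a compact metric space. The measures $\nu_\theta$, $\theta\in\Theta$, are stationary and satisfy Condition \ref{c1} with common constants. For every finite tuple $\bA=(A_1,\dots,A_j)$ of bounded intervals, $\chi_{\bA}(\nu_\theta)=\int\prod_i|c\cap A_i|\,\nu_\theta(dc)$ is continuous in $\theta$.
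\end{condition}

\begin{lemma}\label{l1}
Condition \ref{c1} holds in the following cases:
\begin{itemize}
\item[(a)] branching models in which $p$ has an exponential moment and $q$ is bounded;
\item[(b)] Neyman--Scott models with a bounded displacement density, whose cluster size has an exponential moment and equals one with positive probability;
\item[(c)] model \eqref{CH} with $g\ge0$ bounded and $\mu$ bounded away from $0$ and $\infty$.
\end{itemize}
Condition \ref{c2} holds for Hawkes models \eqref{hawkes} with compact $\Theta$ if $\theta\mapsto(\mu_\theta,m_\theta,q_\theta)\in(0,\infty)\times[0,1)\times L^1$ is continuous and the $q_\theta$ are uniformly bounded.
\end{lemma}

All our lower bounds come from the following inequality, which does not need stationarity. It provides an approximate score along the segment between two models.

\begin{proposition}\label{p1}
Let $\nu_0,\nu_1$ satisfy Condition \ref{c1} and agree below order $k\ge2$ on $W$. For $s\in[0,1]$ let $P_s$, $\E_s$ and $C_s$ belong to $\nu_s=(1-s)\nu_0+s\nu_1$, and set
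\[
J_s=\frac1{k!}\big\langle\Delta,(C_s^{-1})^{\otimes k}\Delta\big\rangle_{L^2(W^k)}.
\]
There is $K=K(k,\gamma,B,\eps)$ such that for all $a\ge K$, $T\ge1$ and $s$ there is a centred $S_s\in L^2(P_s)$ with the following properties.
\begin{itemize}
\item[(a)] $\E_sS_s^2\le(1+Ka^{-1/2})\,a^{2-k}J_s$.
\item[(b)] $\big|\frac d{ds}\E_sF-\E_s(FS_s)\big|\le K(Ta^{1-k})^{1/2}+KTe^{-a/K}$ for every statistic $F$ with $|F|\le1$.
\item[(c)] If $Z$ is a polynomial of degree at most $k$ in variables $N(h)$, with $h$ bounded and supported in $W$, then $\E_sZ$ is affine in $s$ and $\E_s(ZS_s)=\E_1Z-\E_0Z$.
\end{itemize}
Moreover, for all $a,T\ge1$,
\begin{equation}\label{TV}
\|P_1-P_0\|_{TV}\le K\,(T/a^{k-2})^{1/2}.
\end{equation}
\end{proposition}

The main theorem shows that both the rate in \eqref{TV} and the constant in (a) are exact. For stationary $\nu_0,\nu_1$ which agree below order $k$, let $f$ be the spectral density of $\nu_0$ and put
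\begin{equation}\label{Ik}
I_k=\frac1{k!\,(2\pi)^{k-1}}\int_{\R^{k-1}}
\frac{|\widehat{\Delta^\circ}(\omega)|^2}{f(\omega_1)\cdots f(\omega_{k-1})\,f(\omega_1+\dots+\omega_{k-1})}\,d\omega .
\end{equation}

\begin{theorem}\label{t1}
Let $\nu_0,\nu_1$ be stationary, satisfy Condition \ref{c1} and agree below order $k\ge2$, with $\Delta\ne0$. Let $a_n,T_n\to\infty$ and $\delta_n\in(0,1]$ satisfy
\[
\delta_n^2\,T_n/a_n^{k-2}\to\tau\in[0,\infty].
\]
Put $P_n=P^n_{\nu_0}$ and $Q_n=P^n_{(1-\delta_n)\nu_0+\delta_n\nu_1}$.
\begin{itemize}
\item[(a)] Let $\tau<\infty$ and $\log T_n=o(a_n)$. There are statistics $V_n$, each a normalised time average of a polynomial of degree $k$ in local counts, such that under $P_n$
\[
\log\frac{dQ_n}{dP_n}=\sqrt\tau\,V_n-\frac{\tau I_k}2+o_P(1),\qquad V_n\Rightarrow\mathcal N(0,I_k).
\]
Hence $P_n$ and $Q_n$ are mutually contiguous. The largest limiting power at asymptotic level $\alpha$ is $\Phi(\sqrt{\tau I_k}-z_{1-\alpha})$, and it is attained by rejecting for $V_n>\sqrt{I_k}\,z_{1-\alpha}$.
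\item[(b)] If $\tau=\infty$, then a test based on such a polynomial has both error probabilities tending to zero.
\end{itemize}
\end{theorem}

The principal case is that of a fixed alternative, $\delta_n=1$, with $k\ge3$. The restriction on $\log T_n$ is then automatic. For $k=2$ and a fixed alternative the critical window is bounded, and the limit is a Gaussian scale experiment.

\begin{theorem}\label{t2}
Fix $T$. Let $\nu_0,\nu_1$ satisfy Condition \ref{c1} and have the same $\kappa_1$ on $W$. Let $b_i$ be the non-zero eigenvalues of $C_0^{-1/2}(C_1-C_0)C_0^{-1/2}$. Then $\sum b_i^2<\infty$, and under $P_{\nu_0}^n$
\[
\log\frac{dP^n_{\nu_1}}{dP^n_{\nu_0}}\Rightarrow\frac12\sum_i\Big(\frac{b_i}{1+b_i}\,\xi_i^2-\log(1+b_i)\Big)
\]
with independent standard normal $\xi_i$. The two sequences of laws are mutually contiguous. The largest limiting power at level $\alpha\in(0,1)$ is that of the Neyman--Pearson test of $\bigotimes_i\mathcal N(0,1)$ against $\bigotimes_i\mathcal N(0,1+b_i)$, which is less than one.
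\end{theorem}

In particular, every self-exciting process in Lemma \ref{l1}(c) is contiguous to the inhomogeneous Poisson process with the same mean.

We turn to the composite hypothesis $H_0:\nu\in\{\nu_\theta:\theta\in\Theta\}$ and fix $\alpha\in(0,1)$. An \emph{alternative} is a stationary $\nu$ which satisfies Condition \ref{c1} and whose process differs in law from that of every $\nu_\theta$. Its \emph{order} $k(\nu)$ is the least $k$ such that no $\nu_\theta$ has the same $\kappa_1,\dots,\kappa_k$ as $\nu$.

Enumerate as $\bA_1,\bA_2,\dots$ the finite tuples of compact intervals in $[0,\infty)$ with rational endpoints, starting with the single interval $[0,1/2]$. Let $\ell_i$ be the largest endpoint in $\bA_i$. For $2\ell_i\le T$ put
\[
R_i(\theta)=\frac1{T-\ell_i}\int_0^{T-\ell_i}\prod_{A\in\bA_i}\frac{N(A+t)-a\rho_\theta|A|}{\sqrt a}\,dt .
\]
Call $\theta$ \emph{compatible} with the data if, for all such $i$,
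\[
\big(R_i(\theta)-\E_\theta R_i(\theta)\big)^2\le 2^i\alpha^{-1}\Var_\theta R_i(\theta).
\]
The test $\psi_n^*$ rejects $H_0$ if no $\theta$ is compatible.

\begin{theorem}\label{t3}
Under Condition \ref{c2}, $\psi_n^*$ has level $\alpha$ for every $n$. Every alternative $\nu$ has a finite order $k=k(\nu)$, and the following holds.
\begin{itemize}
\item[(a)] If $T_n/a_n^{k-2}\to\infty$, then $\psi_n^*$ is consistent against $\nu$.
\item[(b)] Otherwise no sequence of tests with $\limsup_n\E_\theta\psi_n\le\alpha$ for each $\theta$ is consistent against $\nu$. If $T_n/a_n^{k-2}\to0$, the limiting power of such tests is at most $\alpha$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $H_0$ be a Hawkes model as in Lemma \ref{l1}, with $m_\theta>0$ for some $\theta$. A test of asymptotic level $\alpha$ which is consistent against all alternatives exists if and only if
\[
\log T_n/\log a_n\to\infty .
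\]
The condition is already necessary for alternatives which differ from a member of $H_0$ only in the law of the number of children.
\end{corollary}

The Poisson hypothesis is much easier. Every cluster process which is not Poisson has $\kappa_2\ne0$, so $T_n\to\infty$ is enough. The residual test does not make use of this. For the homogeneous Poisson hypothesis and events $0=t_0<t_1<\dots<t_{N(W)}\le T$, the test of \citet{KV24} is based on
\[
G_n(u)=\frac1{N(W)}\sum_{i=1}^{N(W)}\exp\Big(-u\,\frac{N(W)}T(t_i-t_{i-1})\Big)-\frac1{1+u},\qquad u\ge0 .
\]
It rejects if the norm of $G_n$ in $L^2(w(u)du)$, for a positive integrable weight $w$, exceeds the $(1-\alpha)$-quantile of this norm under the fitted Poisson law.

\begin{theorem}\label{t4}
Let the data come from \eqref{hawkes}, where $g$ has bounded variation. If $T_n=o(a_n)$, then the rejection probability of this test tends to $\alpha$.
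\end{theorem}

This holds however strong the excitation is. It parallels the insensitivity of spacings tests to contiguous alternatives \citep{C61}, but for $g\neq0$ and $T_n\to\infty$ the alternatives here are asymptotically singular to the Poisson law.

\begin{remark}
\begin{itemize}
\item[(a)] For $k=2$, \eqref{Ik} is Whittle's information $(4\pi)^{-1}\int(f_1-f_0)^2/f_0^2$. When clusters overlap heavily, second order statistics are therefore as efficient as the full likelihood.
\item[(b)] Neither part of Condition \ref{c1} can simply be dropped. Pairs at an exact distance, which (a) excludes, are detected on a fixed window. If all clusters are pairs in $W$, which (b) excludes, then the parity of $N(W)$ destroys mutual contiguity with a Poisson process.
\item[(c)] Nothing is assumed about the tail of $q$, so Omori kernels are covered. Heavy-tailed cluster sizes are not.
\end{itemize}
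\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The offspring law}\label{sec:off}

Let $\nu_0$ be the Hawkes model \eqref{hawkes} with bounded $q$. Let $\nu_1$ have the same $\mu$ and $q$, and an offspring law with an exponential moment whose factorial moments are $m^j$ for $j<k$ and $m^k+\vartheta$ for $j=k$, where $k\ge2$.

Any $j$ individuals of a family span a subtree together with the immigrant. By the branching property, the contribution to $\kappa_j$ of a given shape of subtree depends on the offspring law only through one factor for each vertex. This factor is the $d$-th factorial moment if the vertex has $d$ children in the subtree. Since $d\le j$, the models agree below order $k$. For $j=k$, a vertex with $d=k$ occurs only if the individuals belong to the lines of $k$ different children of one parent, and all other vertices then have $d\le1$. Summing over the lengths of the lines gives
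\[
\Delta(x)=\vartheta\rho\int\prod_{i=1}^k r(x_i-t)\,dt,\qquad r=\sum_{l\ge1}m^{l-1}q^{*l}.
\]
As $|\widehat r|^2/f=|\widehat q|^2/\rho$, we obtain
\[
I_k=\frac{\vartheta^2}{k!\,\rho^{k-2}}\int\Big(\int q(s)q(s+t)\,ds\Big)^kdt .
\]
For $q(t)=\beta e^{-\beta t}$ the outer integral equals $(\beta/2)^{k-1}/k$.

Such alternatives exist for every $k$ if $m>0$. Add $\zeta(-1)^j\binom kj$ to the Poisson probability of $j$ children, for $0\le j\le k$ and a small $\zeta>0$. This leaves the expectation of every polynomial of degree less than $k$ unchanged and gives $\vartheta=(-1)^kk!\,\zeta$.

\subsection{The direction of time}

\citet{CCM18} observed in simulations that residual tests have difficulty in separating a Hawkes process from its time reversal. The two share $\kappa_1$ and $\kappa_2$. Let $\omega_1+\omega_2+\omega_3=0$, and for a family $c$ rooted at zero put $Z_l=\sum_{x\in c}e^{i\omega_lx}$ and $H_l=\E Z_l=1/(1-\widehat g(\omega_l))$. The vector $(Z_l-1)_l$ is compound Poisson, so the joint cumulant of two or more $Z_l$ is $\widehat g(\sum\omega_l)\,\E\prod Z_l$. This gives $\E Z_1Z_2=H_1H_2\overline{H_3}$ and the familiar bispectrum
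\[
\mu\,\E Z_1Z_2Z_3=\rho H_1H_2H_3\big(\overline{H_1}+\overline{H_2}+\overline{H_3}-2\big).
\]
It differs from $\widehat{\kappa_3^\circ}(\omega_1,\omega_2)$ by real terms, and time reversal conjugates it. For $g(t)=m\beta e^{-\beta t}$ we find
\[
|\widehat{\Delta^\circ}|=2\rho\, m^2\beta^3(3-2m)\prod_{l=1}^3\frac{|\omega_l|}{(1-m)^2\beta^2+\omega_l^2},
\qquad
I_3=\frac{\beta^2m^4(3-2m)}{9\rho\,(2-m)^2(3-m)} .
\]
The direction of time thus becomes visible at $T\asymp a$. For $m=1/2$ we have $I_3=\beta^2/(405\rho)$. Limiting power $0.8$ at level $0.05$ then takes about $2500\,(a\rho/\beta)^2$ events, where $a\rho/\beta$ is the mean number of events per decay time.

\section{Proofs}\label{sec:pf}

The letter $K$ stands for finite constants, not always the same, which never depend on $a$, $T$ or $s$.

\subsection{Proof of Lemma \ref{l1}}

In case (a) the family size $M$ is the total progeny of a subcritical Galton--Watson process whose offspring law has an exponential moment. Hence $\E e^{2\gamma M}<\infty$ for some $\gamma\in(0,1]$. Condition on the family tree, place the root according to Lebesgue measure, and list $j$ distinct individuals by increasing generation. The position of the first is distributed according to Lebesgue measure. Each further one is displaced from its parent by a variable which enters neither the position of that parent nor any position listed earlier. The joint density is therefore at most $\|q\|_\infty^{j-1}$. So the left side of Condition \ref{c1}(a) is at most
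\[
\mu\|q\|_\infty^{j-1}\,\E(M^je^{\gamma M})\int u\;\le\;\mu\|q\|_\infty^{j-1}\,j!\,\gamma^{-j}\,\E e^{2\gamma M}\int u .
\]
Condition \ref{c1}(b) holds with $\eps=\mu\,p(\{0\})>0$. Case (b) follows in the same way, with a star-shaped tree whose root is deleted.

In case (c) let $\bar g>0$ bound $g$. The family of an immigrant at $t$ can be coupled to be a subset of the birth times in $[t,t+1]$ of a Yule process of rate $\bar g$ started at $t$. The size of the latter is geometric. Given the size, the births after $t$ are independent with a bounded density proportional to $e^{\bar g(x-t)}$. The argument for a star-shaped tree applies, and we can take $\eps=e^{-\bar g}\inf\mu$.

For a Hawkes model, all family sizes are stochastically dominated by the one for $\max_\theta m_\theta<1$, which gives common constants. The law of a family rooted at zero is continuous in $\theta$ in total variation. Finally, $\chi_\bA(\nu_\theta)/\mu_\theta$ is the expectation of a function of this family which is bounded by $KM^j$. Hence it is continuous. \qed

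\subsection{Proof of Proposition \ref{p1}}

Replace each cluster by its intersection with $W$ and discard the empty ones. This preserves Condition \ref{c1} and the $\kappa_j$ on $W^j$, and each $\nu_s$ now has total mass $|\nu_s|\le BT$.

Let $F$ be a measurable function of a finite counting measure on $W$, bounded by a polynomial in its total mass. Put $D_cF(N)=F(N+c)-F(N)$, $D_x=D_{\{x\}}$, and
\[
u_j(x_1,\dots,x_j)=\E_sD_{x_1}\cdots D_{x_j}F(N),\qquad\sigma^2=\Var_sF(N).
\]
The functions $u_j$ are symmetric.

\emph{Step 1: two uses of the Fock space identity.} Theorem 1.1 of \citet{LP11} states that a square integrable function $G$ of a Poisson process with $\sigma$-finite intensity $\Lambda$ satisfies
\[
\Var G=\sum_{j\ge1}\frac1{j!}\int(\E D_{y_1}\cdots D_{y_j}G)^2\,\Lambda^j(dy),
\]
where $D_y$ is the effect of adding the point $y$. For the process of clusters this gives
\begin{equation}\label{fock}
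\int(\E_sD_{c_1}\cdots D_{c_j}F)^2\,d\nu_s^j\le j!\,a^{-j}\sigma^2 .
\end{equation}
Keeping only clusters of size one and using Condition \ref{c1}(b), we get
\begin{equation}\label{single}
\|u_j\|^2_{L^2(W^j)}\le j!\,(\eps a)^{-j}\sigma^2,\qquad j\ge1 .
\end{equation}

\emph{Step 2: expansion in the points of a cluster.} Since $1+D_c=\prod_{x\in c}(1+D_x)$, we have the finite expansion
\begin{equation}\label{newton}
\E_sD_{c_1}\cdots D_{c_l}F=\sum_{j_1,\dots,j_l\ge1}U_{j_1,\dots,j_l},\qquad
U_{j_1,\dots,j_l}=\sum_{c_i'\subset c_i,\ |c_i'|=j_i}u_j(c_1',\dots,c_l'),
\end{equation}
where $j=j_1+\dots+j_l$. The inner sum has $\prod_i\binom{|c_i|}{j_i}\le\gamma^{-j}\prod_ie^{\gamma|c_i|}$ terms. Let $\nu$ be any of $\nu_0,\nu_1,\nu_s$, and put $b=B/(\gamma\eps)$. The Cauchy--Schwarz inequality, Condition \ref{c1}(a) and \eqref{single} yield
\[
\|U_{j_1,\dots,j_l}\|^2_{L^2(\nu^l)}\le(B/\gamma)^j\|u_j\|^2\le j!\,(b/a)^j\sigma^2 .
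\]
These bounds are not summable in $j$, so we truncate. Let $M=\lfloor a/(16bk)\rfloor$, which is at least one for $a\ge K$, and let $\nu'$ be the restriction of $\nu$ to $\{|c|\le M\}$. For $l\le k$ only terms with $j\le kM\le a/(16b)$ survive under $(\nu')^l$. At most $2^j$ multi-indices have sum $j$, and $w_j=2^j(j!\,(b/a)^j)^{1/2}$ satisfies $w_j\le w_{j-1}/2$ in this range. Therefore
\begin{equation}\label{tail}
\Big\|\sum_{j_1+\dots+j_l>k}U_{j_1,\dots,j_l}\Big\|_{L^2((\nu')^l)}\le2w_{k+1}\sigma\le Ka^{-(k+1)/2}\sigma,\qquad l\le k .
\end{equation}

\emph{Step 3: the sharp constant.} Take $l=k$ and $\nu=\nu_s$. The only term of \eqref{newton} which is not in \eqref{tail} is $U_{1,\dots,1}$. It is the image of $u_k$ under the $k$-th tensor power of the map $h\mapsto c(h)$. Its squared norm in $L^2((\nu_s')^k)$ is thus $\langle u_k,(C_s')^{\otimes k}u_k\rangle$, where $C_s'$ is the covariance operator of $\nu_s'$. By \eqref{fock} and \eqref{tail},
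\[
\langle u_k,(C_s')^{\otimes k}u_k\rangle^{1/2}\le(k!\,a^{-k})^{1/2}\sigma+Ka^{-(k+1)/2}\sigma .
\]
Moreover $C_s'\ge\eps$, and
\[
\langle h,(C_s-C_s')h\rangle\le\int_{|c|>M}|c|\,c(h^2)\,d\nu_s\le B\sup_{y>M}ye^{-\gamma y}\,\|h\|^2\le\frac Ka\|h\|^2 .
\]
Hence $C_s\le(1+K/a)C_s'$. Tensor powers preserve the order of positive operators, so
\begin{equation}\label{sharp}
\langle u_k,C_s^{\otimes k}u_k\rangle\le(1+Ka^{-1/2})\,k!\,a^{-k}\sigma^2 .
\end{equation}

Define the linear functional $\mathcal L(F)=a\langle\Delta,u_k\rangle/k!$. By Cauchy--Schwarz and \eqref{sharp},
\[
\mathcal L(F)^2\le(1+Ka^{-1/2})\,a^{2-k}J_s\Var_sF .
\]
The admissible $F$ are dense in $L^2(P_s)$. So $\mathcal L(F)=\E_s(FS_s)$ for a centred $S_s$ which satisfies (a).

\emph{Step 4: the derivative.} Finite signed measures on configurations form a commutative Banach algebra under convolution, and in it $P_s=\exp(a(\nu_s-|\nu_s|\delta_\emptyset))$. Thus $s\mapsto P_s$ is smooth in total variation, and we obtain the usual perturbation formula \citep[cf.][]{MZ00}
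\[
\frac d{ds}\E_sF=a\int\E_sD_cF\,(\nu_1-\nu_0)(dc).
\]
Let $|F|\le1$ and use \eqref{newton} with $l=1$. As $\int U_j\,d\nu_i=\langle u_j,\kappa_j^{\nu_i}\rangle/j!$, the terms with $j<k$ cancel and the term with $j=k$ gives $\mathcal L(F)$.

It remains to bound $R(c)=\E_sD_cF-\sum_{j\le k}U_j(c)$. By \eqref{tail}, for $i=0,1$,
\[
a\int_{|c|\le M}|R|\,d\nu_i\le a\,(BT)^{1/2}Ka^{-(k+1)/2}\le K(Ta^{1-k})^{1/2}.
\]
Since $|u_j|\le2^j$, we also have $|R(c)|\le K|c|^k$. Condition \ref{c1}(a) with $j=1$ gives
\[
a\int_{|c|>M}|R|\,d\nu_i\le KaT\sup_{y>M}y^{k-1}e^{-\gamma y}\le KTe^{-a/K}.
\]
This proves (b).

For (c), take $Z=N(h_1)\cdots N(h_j)$. If $j<k$, then $u_k=0$, and $\E_sZ$ is constant by \eqref{cum}. If $j=k$, then $u_k$ is $k!$ times the symmetrisation of $h_1\otimes\dots\otimes h_k$, so that
\begin{equation}\label{drift}
\mathcal L(Z)=a\langle\Delta,h_1\otimes\dots\otimes h_k\rangle .
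\end{equation}
In the expression of $\E_sZ$ through cumulants only the one of order $k$ depends on $s$. By \eqref{cum} it is affine with slope \eqref{drift}.

Finally, $J_s\le\eps^{-k}\|\Delta\|_\infty\|\Delta\|_{L^1(W^k)}\le KT$. The bound \eqref{TV} is trivial if $a<K$ or $Ta^{2-k}\ge1$. Otherwise it follows from (a) and (b) by integration over $s$, because $Te^{-a/K}\le KTa^{2-k}$. \qed

\subsection{Proof of Theorem \ref{t1}}

We construct a polynomial statistic which nearly attains the Cram\'er--Rao bound implied by Proposition \ref{p1}. It must then be close to the score. Three lemmas are needed, and their proofs are postponed. The first passes from scores to likelihood ratios.

\begin{lemma}\label{l2}
Let $(\Pi_s)_{s\in[0,1]}$ be probability measures, continuously differentiable in total variation. Let $z_s$ be statistics, continuous in $s$, with $|\frac d{ds}\Pi_s(F)-\Pi_s(Fz_s)|\le\zeta$ for all $s$ and all $|F|\le1$. Let $L$ be the density of the absolutely continuous part of $\Pi_1$ with respect to $\Pi_0$. Then for every $y>0$,
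\[
\Pi_0\Big(\big|L-e^{\int_0^1z_sds}\big|\,1_{\{\int_0^1|z_s|ds\le y\}}\Big)\le e^y\zeta .
\]
\end{lemma}

\begin{lemma}\label{l3}
Let $\nu$ be stationary and satisfy Condition \ref{c1}. Let $Y_t$ be a fixed polynomial in finitely many variables $X_t(A)=(N(A+t)-a\rho|A|)/\sqrt a$, with intervals $A\subset[0,\ell]$. Let $\widetilde Y_t$ be the same polynomial in the centred Gaussian field with the covariance of $X$. Then $|\E Y_0|\le K$, and for $r\ge2$
\begin{gather*}
\int|\cum(Y_0,Y_{t_2},\dots,Y_{t_r})|\,dt_2\cdots dt_r\le K,\\
\int|\Cov(Y_0,Y_t)-\Cov(\widetilde Y_0,\widetilde Y_t)|\,dt\le Ka^{-1/2}.
\end{gather*}
The constants depend only on the polynomial and on $\ell,r,\gamma,B$.
\end{lemma}

\begin{lemma}\label{l4}
In the setting of Theorem \ref{t1}, $\limsup_{T\to\infty}J_0/T\le I_k$.
\end{lemma}

Identify translation invariant functions on $\R^k$ with functions on $\R^{k-1}$, as for $\Delta$ and $\Delta^\circ$. On the whole line the covariance operator $C_0$ of $\nu_0$ is convolution with the finite measure $\rho\delta_0+\kappa_2^\circ$. Its $k$-th tensor power acts on translation invariant functions as the operator $\cC$ on $L^2(\R^{k-1})$ with Fourier multiplier $f(\omega_1)\cdots f(\omega_{k-1})f(\omega_1+\dots+\omega_{k-1})$. Hence $I_k=\langle\Delta^\circ,\cC^{-1}\Delta^\circ\rangle/k!$.

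Let $\phi$ be a symmetric linear combination of indicators of bounded boxes in $\R^k$, and set
\[
\bar\phi(y)=\int\phi(y_1+t,\dots,y_{k-1}+t,t)\,dt,\qquad
d(\phi)=\langle\bar\phi,\Delta^\circ\rangle,\qquad v(\phi)=k!\,\langle\bar\phi,\cC\bar\phi\rangle .
\]
Without the symmetry requirement the functions $\bar\phi$ are dense in $L^2(\R^{k-1})$, as one sees by shrinking the last side of a box and normalising. Permutations of the $k$ coordinates act unitarily on this space. They commute with $\cC$ and with $\phi\mapsto\bar\phi$, and they fix $\Delta^\circ$. So there are symmetric $\phi_i$ with $\bar\phi_i\to\cC^{-1}\Delta^\circ/k!$, and then
\begin{equation}\label{opt}
d(\phi_i)\to I_k,\qquad v(\phi_i)\to I_k .
\end{equation}

Fix $\phi$. A diagonal shift does not change $\bar\phi$, so we may assume that $\phi$ is supported in some $[0,\ell]^k$. Obtain $Y_t$ from $\phi$ by replacing each indicator of a box $A_1\times\dots\times A_k$ by the Wick product of $X_t(A_1),\dots,X_t(A_k)$ with respect to $C_0$. This is the ordinary product plus a polynomial of lower degree whose coefficients do not depend on $a$. Put
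\[
V_n=T^{-1/2}\int_0^{T-\ell}(Y_t-\E_0Y_t)\,dt,
\]
and let $\Pi_s=P_{s\delta}$ in the notation of Proposition \ref{p1}. By part (c) of that proposition and \eqref{drift},
\begin{equation}\label{mean}
\Pi_s(V_n)=s\,d_n,\qquad\Pi_s(V_n\,\delta S_{s\delta})=d_n,\qquad
d_n=\delta a^{1-k/2}\,\frac{T-\ell}{\sqrt T}\,d(\phi).
\end{equation}
By Lemma \ref{l3}, the $r$-th cumulant of $V_n$ under $\Pi_s$ is $O(T^{1-r/2})$ for $r\ge2$. If $\tau=\infty$, choose $\phi$ with $d(\phi)>0$. Then $d_n\to\infty$ while the variance stays bounded, and rejecting for $V_n>d_n/2$ proves (b).

Now let $\tau<\infty$, so that $d_n\to\sqrt\tau\,d(\phi)$. For the Gaussian field of $\nu_0$, Wick's formula gives $\Cov(\widetilde Y_0,\widetilde Y_t)=k!\langle\phi,C_0^{\otimes k}\phi^t\rangle$, where $\phi^t$ is the diagonal shift of $\phi$ by $t$. The integral of this over $t$ is $v(\phi)$. If $k\ge3$, all $\Pi_s$ have the same covariance operator. If $k=2$, then $\delta\to0$ and $C_{s\delta}\ge(1-\delta)C_0$, and the covariance functions of $X$ differ from those under $\nu_0$ by $O(\delta)$ in $L^1$ and in $L^\infty$. In both cases Lemmas \ref{l3} and \ref{l4} and Proposition \ref{p1}(a) give
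\[
\sup_s|\Var_{\Pi_s}V_n-v(\phi)|\to0,\qquad
\limsup_n\sup_s\Pi_s(\delta^2S_{s\delta}^2)\le\tau I_k .
\]
The bound on the cumulants shows that $V_n\Rightarrow\mathcal N(0,v(\phi))$ under $\Pi_0$. With $z_s=\sqrt\tau\,(V_n-sd_n)$ we deduce from \eqref{mean} that
\[
\limsup_n\sup_s\Pi_s\big((\delta S_{s\delta}-z_s)^2\big)\le\tau\big(I_k-2d(\phi)+v(\phi)\big).
\]

Take $\phi=\phi_{i_n}$ with $i_n\to\infty$ sufficiently slowly. By \eqref{opt} we then have $V_n\Rightarrow\mathcal N(0,I_k)$ under $\Pi_0$, $d_n\to\sqrt\tau I_k$ and $\sup_s\Pi_s((\delta S_{s\delta}-z_s)^2)\to0$. The error in Proposition \ref{p1}(b), multiplied by $\delta$, is at most
\[
K(\delta^2Ta^{2-k}/a)^{1/2}+KTe^{-a/K}\to0 .
\]
So Lemma \ref{l2} applies with $\zeta=\zeta_n\to0$. Since $\int_0^1|z_s|\,ds$ is tight under $\Pi_0$, we get
\[
\log\frac{dQ_n}{dP_n}=\int_0^1z_s\,ds+o_P(1)=\sqrt\tau\,V_n-\frac{\tau I_k}2+o_P(1).
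\]
The remaining claims follow from Le Cam's first and third lemmas and the Neyman--Pearson lemma; see Chapters 6 and 15 of \citet{V98}. \qed

\subsection{Proof of Theorem \ref{t2}}

We use Proposition \ref{p1} with $k=2$. The operator $C_1-C_0$ has the bounded kernel $\Delta$ on $W^2$, so $\sum b_i^2<\infty$. Also $1+b_i\ge\eps\gamma/B$. Let $e_i$ be orthonormal eigenvectors for the $b_i$, and put $h_i=C_0^{-1/2}e_i$. Then $(C_1-C_0)h_i=b_iC_0h_i$. Since $\Delta$ and $\kappa_2$ are bounded and $\kappa_1\ge\eps$, this equation shows that $h_i$ is bounded.

Under $P_s$ the variables $X_i=(N(h_i)-a\langle h_i,\kappa_1\rangle)/\sqrt a$ are centred and uncorrelated, with variances $1+sb_i$. Their higher joint cumulants are $O(a^{-1/2})$ by \eqref{cum}. Put
\[
z_s=\sum_{i\le l}\frac{b_i(X_i^2-1-sb_i)}{2(1+sb_i)^2},\qquad
J_{s,l}=\sum_{i\le l}\frac{b_i^2}{2(1+sb_i)^2}.
\]
Then $\E_s(z_sS_s)=J_{s,l}$ by Proposition \ref{p1}(c), and $\E_sz_s^2\to J_{s,l}$ uniformly in $s$. Moreover $J_s=\frac12\operatorname{tr}\big[(C_s^{-1}(C_1-C_0))^2\big]=J_{s,\infty}$. Consequently
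\[
\limsup_n\sup_s\E_s(S_s-z_s)^2\le K\sum_{i>l}b_i^2 .
\]
The quantity $\limsup_n\sup_s\E_0z_s^2$ is bounded in $l$, and
\[
\int_0^1z_s\,ds=\frac12\sum_{i\le l}\Big(\frac{b_i}{1+b_i}X_i^2-\log(1+b_i)\Big).
\]
Let $l=l_n\to\infty$ slowly, and apply Proposition \ref{p1}(b) and Lemma \ref{l2} as before. This gives the stated limit. It is the log-likelihood ratio of the two Gaussian product measures, which are equivalent by Kakutani's theorem. The other claims follow from Le Cam's first lemma and the Neyman--Pearson lemma. \qed

\subsection{Proofs of Theorem \ref{t3} and Corollary \ref{cor}}

All quantities in the definition of $\psi_n^*$ are continuous in $\theta$, so the test is measurable by compactness. By Chebyshev's inequality the true parameter is incompatible with probability at most $\sum_i\alpha2^{-i}=\alpha$.

For stationary $\nu$, the numbers $\chi_{\bA_i}(\nu)$ for tuples of length at most $k$ determine $\kappa_1,\dots,\kappa_k$, and conversely. The sets of those $\theta$ which share $\kappa_1,\dots,\kappa_k$ with $\nu$ are therefore compact, and they decrease in $k$. For an alternative their intersection is empty, so $k(\nu)<\infty$.

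(a) By compactness there is a finite family $\mathcal A$ of tuples $\bA_i$ of length at most $k$ with
\begin{equation}\label{sep}
\inf_\theta\max_{\bA\in\mathcal A}|\chi_\bA(\nu)-\chi_\bA(\nu_\theta)|>0 .
\end{equation}
We may assume that $\mathcal A$ contains $\bA_1$ and is closed under taking subtuples. For $k=1$ we take $\mathcal A=\{\bA_1\}$, and for $k\ge2$ we have $T\to\infty$. So the test eventually uses all of $\mathcal A$.

Define $R_i(\nu)$ like $R_i(\theta)$, with the intensity $\rho$ of $\nu$. By Lemma \ref{l3}, with $P_\nu^n$-probability at least $1-K/y^2$, all $R_i(\nu)$ with $\bA_i\in\mathcal A$ are within $yT^{-1/2}$ of their means. Suppose that on this event some $\theta$ is compatible. The following bounds may depend on $y$, but not on $n$ or $\theta$.

Lemma \ref{l3} gives $R_i(\theta)-\E_\theta R_i(\theta)=O(T^{-1/2})$. The case $i=1$ shows that $\sqrt a(\rho-\rho_\theta)=O(T^{-1/2})$. Multiplying out the products then yields $R_i(\theta)-R_i(\nu)=O(T^{-1/2})$, and hence
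\[
\E_\theta R_i(\theta)-\E_\nu R_i(\nu)=O(T^{-1/2}),\qquad\bA_i\in\mathcal A .
\]
These expectations are the joint moments of the standardised counts in the two models, and they are bounded. So the joint cumulants also differ by $O(T^{-1/2})$. For a tuple of length $j\ge2$ the cumulant is $a^{1-j/2}\chi_\bA$. Thus for every $\bA\in\mathcal A$, of any length $1\le j\le k$,
\[
\chi_\bA(\nu)-\chi_\bA(\nu_\theta)=O\big((Ta^{2-j})^{-1/2}\big)=o(1).
\]
This contradicts \eqref{sep} for large $n$. As $y$ is arbitrary, (a) follows.

(b) Here $k\ge2$, and some $\nu_\theta$ agrees with $\nu$ below order $k$, with $\Delta\neq0$. Pass to a subsequence on which $Ta^{2-k}$ has a finite limit and on which $T$ is bounded or tends to infinity. In the first case apply Theorem \ref{t2} on the window $[0,\sup_nT_n]$. In the second case $k\ge3$, and Theorem \ref{t1}(a) applies with $\delta_n=1$. Either way, $P^n_{\nu_\theta}$ is contiguous to $P^n_\nu$ along the subsequence. Power tending to one would force $\E_\theta\psi_n\to1$ there, which is impossible. The last claim is \eqref{TV}.

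In the corollary, sufficiency follows from (a). If $\log T/\log a$ does not tend to infinity, then $Ta^{2-k}\to0$ along a subsequence for some $k\ge3$. Take $\theta$ with $m_\theta>0$, and let $\nu$ be the model of Section \ref{sec:off} which first differs from $\nu_\theta$ at order $k$.

We check that $\nu$ is an alternative of order $k$. For a Hawkes process, $\log(f/\rho)$ is the Fourier transform of $h(t)+h(-t)$, where $h=\sum_lg^{*l}/l$ vanishes on $(-\infty,0)$, and $\widehat g=1-e^{-\widehat h}$. So $\kappa_1$ and $\kappa_2$ determine $(\mu,g)$. Any member of $H_0$ which shares them with $\nu$ thus coincides with $\nu_\theta$ and has a different $\kappa_k$. Now apply (b). \qed

\subsection{Proof of Theorem \ref{t4}}

Put $r=a\rho$, $n_*=rT$ and $e(t)=\lambda(t)/r-1$, and let $\widetilde N$ be the martingale with $d\widetilde N=dN-\lambda\,dt$. Choose $g$ left continuous and zero on $(-\infty,0]$. By \eqref{cum} and Condition \ref{c1}(a), each cumulant of $\lambda(t)$ is $O(a)$ and $\Var N(W)=O(n_*)$. Hence
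\[
\E e(t)^2\le K/a,\qquad\E\big(e(t)^2\lambda(t)\big)\le K,\qquad N(W)/n_*-1=O_P(n_*^{-1/2}).
\]
As $g$ has bounded variation, the total variation of $e$ on $W$ has expectation at most $KT$.

Let $x_i=r(t_i-t_{i-1})$, and let $A(t)=r(t-t_{i-1})$ for $t_{i-1}<t\le t_i$, which is predictable. All time integrals below are over $W$. For $u\ge0$,
\begin{equation}\label{age}
ur\int e^{-uA}\,dt=\sum_i(1-e^{-ux_i})+O(1),
\end{equation}
where the error lies in $[0,1]$. For bounded $\varphi$, the three averages
\begin{equation}\label{avg}
\frac1{n_*}\sum_i\varphi(x_i),\qquad\frac1{n_*}\int\varphi(A)\lambda\,dt,\qquad\frac1T\int\varphi(A)\,dt
\end{equation}
differ by $o(1)$ in $L^1$. So \eqref{age} gives $T^{-1}\int e^{-uA}dt\to1/(1+u)$ in probability. By the continuity theorem for Laplace transforms, for bounded continuous $\varphi$ all three averages converge in $L^1$ to $\E\varphi(\xi)$, where $\xi$ is standard exponential.

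Expand $\exp(-uyx_i)$ in $y=N(W)/n_*$ around $y=1$. The second derivative is bounded for $y\ge1/2$, uniformly in $u$ and $x_i$. Using $\E(u\xi e^{-u\xi})=u/(1+u)^2$ and dominated convergence, we obtain in $L^2(w)$
\[
N(W)G_n(u)=\sum_i\Big(e^{-ux_i}-\frac1{1+u}\Big)-\frac{u\,(N(W)-n_*)}{(1+u)^2}+o_P(\sqrt{n_*}).
\]
Define two functions, both bounded by one,
\[
\eta_u(x)=\frac{u(1-e^{-ux})}{(1+u)^2},\qquad
\varphi_u(x)=\eta_u'(x)-\eta_u(x)=\frac u{1+u}\Big(e^{-ux}-\frac1{1+u}\Big).
\]
By \eqref{age}, the main term of the expansion equals $\int\varphi_u(A)(dN-r\,dt)+O(1)$. Thus
\begin{equation}\label{dec}
N(W)G_n(u)=\int\varphi_u(A)\,d\widetilde N+r\int\varphi_u(A)\,e\,dt+o_P(\sqrt{n_*}).
\end{equation}

The process $H_u(t)=\eta_u(A(t+))$ starts at zero and satisfies
\[
dH_u=r\eta_u'(A)\,dt-\eta_u(A)\,dN=r\varphi_u(A)\,dt-\eta_u(A)\,d\widetilde N-r\eta_u(A)\,e\,dt .
\]
The second term in \eqref{dec} is therefore
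\[
\int e\,dH_u+\int e\,\eta_u(A)\,d\widetilde N+r\int\eta_u(A)\,e^2\,dt .
\]
After integration by parts, the first integral is bounded by $|e(T+)|$ plus the total variation of $e$. The second has second moment at most $KT$, and the third is at most $r\int e^2dt$. So this term has expected norm at most $KT$, which is $o(\sqrt{n_*})$ because $T=o(a)$.

For $h\in L^2(w)$, the martingale $n_*^{-1/2}\int\langle\varphi_\cdot(A),h\rangle\,d\widetilde N$ has jumps of size $O(n_*^{-1/2})$. By \eqref{avg} its predictable variation tends to $\E\langle\varphi_\cdot(\xi),h\rangle^2$, so the martingale central limit theorem applies. Let $\pi_l$ be the projection onto the orthogonal complement of the first $l$ vectors of an orthonormal basis. Again by \eqref{avg},
\[
\E\Big\|\pi_l\,n_*^{-1/2}\int\varphi_\cdot(A)\,d\widetilde N\Big\|^2\to\E\|\pi_l\varphi_\cdot(\xi)\|^2,
\]
and the limit vanishes as $l\to\infty$. Hence $\sqrt{n_*}\,G_n$ converges weakly to a centred Gaussian element $G$ with the covariance of $\varphi_\cdot(\xi)$, which does not depend on $g$.

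By scale invariance, the bootstrap statistic has the law of $\|G_n\|$ for a Poisson process on $[0,1]$ whose rate is the observed $N(W)$. The case $g=0$ of the above, together with $N(W)/n_*\to1$, shows that $\sqrt{n_*}$ times the critical value tends in probability to the $(1-\alpha)$-quantile of $\|G\|$. Here we use that $\|G\|^2$ is a non-trivial weighted sum of independent $\chi_1^2$ variables, so that its distribution function is continuous and strictly increasing on $(0,\infty)$. The claim follows. \qed

\subsection{Proof of Lemma \ref{l2}}

Let $E=\{\int_0^1|z_s|ds\le y,\ \sup_s|z_s|\le y'\}$, and for $|F|\le1$ put $F_s=F1_E\exp(\int_s^1z_t\,dt)$. Then $|F_s|\le e^y$, and $s\mapsto F_s$ is Lipschitz in the supremum norm. With $\dot\Pi_s$ denoting the derivative in total variation,
\[
\Big|\frac d{ds}\big(\Pi_s(F_s)\big)\Big|=|\dot\Pi_s(F_s)-\Pi_s(F_sz_s)|\le e^y\zeta .
\]
Hence $|\Pi_1(F1_E)-\Pi_0(F1_Ee^{\int_0^1z_sds})|\le e^y\zeta$. Take for $F$ the sign of $L-e^{\int_0^1z_sds}$, set to zero on a $\Pi_0$-null set which carries the singular part of $\Pi_1$. Then let $y'\to\infty$. \qed

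\subsection{Proof of Lemma \ref{l3}}

By multilinearity it suffices to treat $r$ monomials, placed at times $t_1=0,t_2,\dots,t_r$. By the formula of \citet{LS59}, their joint cumulant is a sum over those partitions of all the factors which connect the $r$ monomials. Each partition contributes the product of the joint cumulants of its blocks.

Blocks of size one give zero. By \eqref{cum}, a block of size $j\ge2$ which meets the monomials with indices in $\mathcal I$ gives at most
\[
a^{1-j/2}\int|c|^j\prod_{i\in\mathcal I}1_{\{c\cap[t_i,t_i+\ell]\ne\emptyset\}}\,\nu(dc).
\]
Each indicator has integral at most $\ell|c|$ over $t_i$. By Condition \ref{c1}(a), the integral of any power of $|c|$ over the clusters meeting an interval of length $\ell$ is at most $K$. So the displayed function, integrated over any proper subset of its arguments, the empty set included, is at most $Ka^{1-j/2}$. In particular all cumulants of the $X_0(A)$ are bounded, and so is $\E Y_0$.

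Order the blocks so that the first meets monomial $1$ and each later one meets a monomial already met. Going through the blocks in reverse order, integrate out the times which each block introduces. Every partition is then bounded by $K$, and by $Ka^{-1/2}$ if some block has size at least three. The partitions into pairs add up to the Gaussian cumulant. \qed

\subsection{Proof of Lemma \ref{l4}}

Let $\Delta_T=\Delta1_{W^k}$. We have
\[
k!\,J_0=\sup_{u\in L^2(W^k)}\big(2\langle u,\Delta_T\rangle-\langle u,C_0^{\otimes k}u\rangle\big).
\]
Taking the supremum over $L^2(\R^k)$ instead gives
\[
k!\,J_0\le(2\pi)^{-k}\int\frac{|\widehat{\Delta_T}(\omega)|^2}{f(\omega_1)\cdots f(\omega_k)}\,d\omega .
\]
Let $\Delta_T'(x)=\Delta(x)1_W(x_k)$. Then $\|\Delta_T'\|^2=T\|\Delta^\circ\|^2$, and by dominated convergence
\[
T^{-1}\|\Delta_T-\Delta_T'\|^2\le\int\Delta^\circ(y)^2\min(1,2|y|_\infty/T)\,dy\to0 .
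\]
As $f\ge\eps$, replacing $\Delta_T$ by $\Delta_T'$ changes the bound by $o(T)$. The Fourier transform of $\Delta_T'$ is
\[
\widehat{\Delta^\circ}(\omega_1,\dots,\omega_{k-1})\,\widehat{1_W}(\omega_1+\dots+\omega_k),
\]
and $|\widehat{1_W}|^2/(2\pi T)$ is Fej\'er's kernel. Since $1/f$ is bounded, even and continuous, integration over $\omega_k$ and dominated convergence show that the bound divided by $T$ tends to $k!\,I_k$. \qed

\end{document}
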